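# Contrast Invariant Estimation and Critical Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of a noisy image survives when it is known only up to a local contrast change. The scene has Hölder regularity $s\ge1$, it is sampled on $n$ pixels with Gaussian white noise of fixed known variance, and it is to be recovered up to an additive constant. When contrast changes are defined by the tree of shapes, with 6-connectivity, the minimax mean square error of invariant estimators has order $n^{-s/(s+1)}$ for $s<5/2$, as if the gray levels were observed. For $s\ge5/2$ it is $n^{-5/7+o(1)}$. These rates are reached in $O(n\log n)$ operations, by giving each level-line a contrast inversely proportional to its length and then smoothing. When contrast changes are defined by comparisons between neighboring pixels, no invariant estimator is consistent, and no invariant test separates two Lipschitz scenes with vanishing error.

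**Keywords** Local contrast change, tree of shapes, minimax rate, near-critical percolation, contiguity, signal-to-noise ratio.

## 1 Introduction

Mathematical morphology regards the level-lines of an image as its reliable content and its gray levels as a nuisance [2]. Weiss, Escande, Bathie and Dong [1] turned this principle into three signal-to-noise ratios. They associate to a reference $u_1$ three cones
$$\mathcal U_{glo}(u_1)\subseteq\mathcal U_{loc1}(u_1)\subseteq\mathcal U_{loc2}(u_1).$$
These contain the images that respect, in turn, the order of all gray levels of $u_1$, the order along its tree of shapes, and the order between neighboring pixels, which is encoded by a directed acyclic graph (DAG). If $\Delta_\bullet$ is the squared distance from an image $u_0$ to a cone, then $SNR_\bullet(u_1,u_0)=-10\log_{10}(\Delta_\bullet/\|u_0\|_2^2)$.

They report that noise in the reference makes the method unstable, and they suggest quantizing or denoising it first [1, Section 5.6]. The usual ways of doing so read the gray levels, and thus give up the invariance. We ask whether this is unavoidable: what can any method learn from a noisy image that is known only up to a local contrast change?

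### 1.1 The price of an invariance

Let $\Omega=\{1,\dots,N\}^2$ and $n=N^2$. We observe
$$v=f+\xi,\qquad f(x)=F(x/N),$$
where the $\xi(x)$ are independent standard Gaussian variables. The scene $F$ belongs to the Hölder ball $\mathcal C^s(A)$ of $[0,1]^2$. This means that its derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $A$, and that those of order $k$ are $(s-k)$-Hölder with constant $A$.

An estimator $\hat f$ is *invariant* for a model if $\hat f(u)=\hat f(v)$ whenever $u\in\mathcal U_\bullet(v)$ and $v\in\mathcal U_\bullet(u)$. Depending on the model, it is then a function of the ranks of the pixels, of the signed tree of shapes without its gray levels, or of the DAG. These objects ignore additive constants, so we set
$$\mathcal R_\bullet=\inf_{\hat f\text{ invariant}}\ \sup_{F\in\mathcal C^s(A)}\mathbb E\,\mathrm{Var}_\Omega(\hat f-f),\qquad \mathrm{Var}_\Omega(u)=\min_{c\in\mathbb R}\frac1n\|u-c\|_2^2 .$$
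Without any invariance, the minimax risk has order $n^{-s/(s+1)}$ [3, 4]. Working modulo constants does not change this order, since the mean of $f$ can be estimated with risk $1/n$.

**Theorem 1** *Fix $s\ge1$ and $A>0$, and let $n\to\infty$.*

1. *For the tree of shapes with 6-connectivity,*
$$\mathcal R_{loc1}\asymp n^{-s/(s+1)}\ \text{ if } s<5/2,\qquad \mathcal R_{loc1}=n^{-5/7+o(1)}\ \text{ if } s\ge5/2 .$$
*The upper bounds are attained in $O(n\log n)$ operations.*
2. *For the DAG of any neighborhood of bounded range, $\mathcal R_{loc2}\asymp1$.*
3. *For global contrast changes, $\mathcal R_{glo}\asymp n^{-s/(s+1)}$.*

The two local models, which look alike, are thus at opposite extremes. Items 1 and 2 are proved in Sections 3 and 4. Item 3 is only a benchmark, and is proved in Appendix C.

### 1.2 Gray levels from level-lines

It may seem impossible to recover gray levels from a representation designed to forget them. The reason it can be done is that the noise acts as a ruler. As a threshold rises, a level-line changes each time one of the pixels along it is passed. A line bordered by $p$ pixels therefore lives for a range of gray levels of order $1/p$. Our estimator assigns it this contrast.

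The exponent $5/7$ has a simple heuristic meaning. The macroscopic level-lines of a noisy ramp are fronts of gradient percolation, of length about $N^{10/7}=n^{5/7}$. There are about $n^{5/7}$ of them, and counting them measures the contrast with variance $n^{-5/7}$.

### 1.3 Scope

The 6-connectivity adds one diagonal to each square of the grid, which gives the triangular lattice. It satisfies the discrete Jordan theorem, as does the 4/8 convention of [1]. We do not treat the tree for that convention, because the corresponding percolation exponents are not available. All upper bounds assume a Lipschitz scene, and all statements are asymptotic.

## 2 Existing approaches

### 2.1 Ranks and equalization

Rank methods for a regression observed through one unknown increasing map are classical [5], and we claim no novelty for item 3. Caselles, Lisani, Morel and Sapiro [6] modify local histograms while preserving level-lines, in order to enhance contrast. Our formula also preserves the lines, but its weights are different. Summing reciprocals of the number of individuals at risk, and analyzing the sum as a martingale, is the Nelson–Aalen method of survival analysis [7].

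### 2.2 Noise and percolation

The components of noisy level-sets have been used to tune grain filters [8] and to detect objects [9]. These methods threshold known gray levels. The width and length of a front of gradient percolation were predicted in [10] and established by Nolin [11]. Nolin and Werner [12] estimate the length of a near-critical interface by a second moment argument, and count its black and white neighbors along an exploration. We adapt both arguments in Appendix A. We know of no earlier risk bound for estimators that see only the unlabelled tree or the DAG.

### 2.3 Mermin–Wagner arguments

Richthammer [13] and Miłoś and Peled [14] shift two-dimensional random configurations at a bounded entropy cost while respecting hard constraints. Section 4 borrows this idea, with an explicit inf-convolution in place of their addition algorithm.

## 3 Estimation using a tree

Distances are measured in the sup norm, and $B(x,r)$ is the ball of radius $r$. The constants $c,C$ may depend on $s$, $A$ and the small exponents $\eta,\epsilon$, but not on $N$.

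### 3.1 Lines and gaps

**Definition 1 (Lines)** A *line* $\Gamma$ is an oriented simple cycle, or border-to-border path, of the graph dual to the triangulation of $\Omega$. We draw it through the midpoints of the edges that it crosses. Its left side is called bright. The endpoints of the crossed edges form two connected sets, $\partial^+\Gamma$ on the bright side and $\partial^-\Gamma$ on the dark side. Their union $\partial\Gamma$ has cardinality $|\Gamma|$ and diameter $d(\Gamma)$.

The line is *alive* at level $\lambda$ if $\max_{\partial^-\Gamma}v<\lambda\le\min_{\partial^+\Gamma}v$. We let $I_\Gamma(\lambda)$ denote the indicator of this event, and we set
$$\gamma_\Gamma(v)=\int I_\Gamma(\lambda)\,d\lambda=\Big(\min_{\partial^+\Gamma}v-\max_{\partial^-\Gamma}v\Big)_+,\qquad \mathcal L(v)=\{\Gamma:\gamma_\Gamma(v)>0\}.$$
The elements of $\mathcal L(v)$ are the boundaries of the shapes of $v$, oriented by their signs. They index the edges of the tree of shapes [15].

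Let $\chi_\Gamma$ be the indicator of the bright side minus a constant, chosen as follows. If $d(\Gamma)<N-1$, the complement of the bounding box of $\partial\Gamma$ is connected and lies on one side of $\Gamma$, and we make $\chi_\Gamma$ vanish there. Otherwise we make it vanish at $(1,1)$. In both cases, $\chi_\Gamma(x)\ne0$ implies $\partial\Gamma\subset B(x,d(\Gamma))$.

**Lemma 1** *(i) The image $v-\sum_\Gamma\gamma_\Gamma(v)\chi_\Gamma$ is constant.*

*(ii) Let $u=c+\sum_\Gamma g_\Gamma\chi_\Gamma$, where $g\ge0$ is supported on $\mathcal L(v)$. Then $\gamma_\Gamma(u)=g_\Gamma$ for every line $\Gamma$.*

*Proof* The lines alive at $\lambda$ are disjoint, and each edge between $\{v\ge\lambda\}$ and $\{v<\lambda\}$ is crossed by exactly one of them. Hence $\mathbb 1_{v\ge\lambda}-\sum_\Gamma I_\Gamma(\lambda)\chi_\Gamma$ is constant on $\Omega$. Integrating in $\lambda$ gives (i).

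For (ii), the lines of $\mathcal L(v)$ that cross a grid edge $xy$ form the path from $x$ to $y$ in the tree. They all have the same endpoint on their bright side, so $u$ is monotone along this path. It follows that $\gamma_\Gamma(u)\ge g_\Gamma$. Now $|u(x)-u(y)|$ equals both $\sum g_\Gamma$ and $\sum\gamma_\Gamma(u)$, summed over the lines crossing $xy$. This forces equality. ∎

The images in (ii) form the cone $\mathcal U_{loc1}(v)$. The invariant estimators are therefore exactly the functions of $\mathcal L(v)$.

### 3.2 Equalizing the lines

**Definition 2 (Equalized image)** We set
$$\widetilde v=\sqrt{2\pi}\sum_{\Gamma\in\mathcal L(v)}\frac{\chi_\Gamma}{|\Gamma|}. \tag{1}$$

This image depends only on $\mathcal L(v)$, and it has no tuning parameter. It can be computed in $O(n\log n)$ operations, which is the cost of building the tree [16]. Indeed, a pixel $z$ belongs to $\partial\Gamma$ exactly when $\Gamma$ lies in the subtree spanned by $z$ and its neighbors. This subtree splits into a bounded number of ascending paths, found by lowest common ancestor queries. Marking their ends and summing towards the root gives all the $|\Gamma|$. A pass from the root then gives $\widetilde v$.

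**Theorem 2 (Recovery of the gray levels)** *Let $s\ge1$, $F\in\mathcal C^s(A)$ and $\epsilon>0$. Up to a random additive constant, $\widetilde v=f+Z+W$, where*
$$\mathbb EZ=0,\qquad \mathrm{Cov}(Z)\preceq C\,\mathrm{Id},\qquad \frac1n\mathbb E\|W\|_2^2\le C\,n^{\epsilon-\min\left(\frac54\cdot\frac{s}{s+1},\,\frac57\right)} .$$

In words, $\widetilde v$ is the scene plus a noise of bounded spectrum, with a small remainder.

Let $\Pi$ be the orthogonal projection onto the images that are polynomial of degree less than $s$ on each of $b^2$ nearly equal blocks, where $b=\lceil N^{1/(s+1)}\rceil$. Theorem 2 gives
$$\mathbb E\,\mathrm{Var}_\Omega(\Pi\widetilde v-f)\le C\Big(b^{-2s}+\frac{b^2}{n}+\frac1n\mathbb E\|W\|_2^2\Big)\le C\big(n^{-s/(s+1)}+n^{\epsilon-5/7}\big)$$
for small $\epsilon$. Since $s/(s+1)<5/7$ exactly when $s<5/2$, this proves the upper bounds in item 1 of Theorem 1.

### 3.3 A multiscale analysis

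Set $\ell=N^{4/7}$. By Lemma 1, $\widetilde v-v$ is a constant plus the sum, over the powers of two $r\le N$, of
$$e_r=\sum_{r\le d(\Gamma)<2r}\Big(\frac{\sqrt{2\pi}}{|\Gamma|}\mathbb 1_{\Gamma\in\mathcal L(v)}-\gamma_\Gamma(v)\Big)\chi_\Gamma .$$
The main estimate is the following. It is proved in Appendix A.

**Proposition 1** *Assume that $|f|\le A$ and $|f(x)-f(y)|\le A|x-y|/N$ on $\Omega$. For every $\eta>0$, $r\le N$ and $x\in\Omega$,*
$$\big(\mathbb E\,e_r(x)^2\big)^{1/2}\le C\min(r,\ell)^{-5/4+\eta}.$$

*Proof of Theorem 2* Take $\eta<1/100$. Let $t=\min(s,4/3)$ and $R=N^{t/(t+1)}\le\ell$, and set
$$Z=\xi+\sum_{r\le R}(e_r-\mathbb Ee_r),\qquad W=\sum_{r\le R}\mathbb Ee_r+\sum_{r>R}e_r .$$
The variable $e_r(x)$ depends only on the pixels of $B(x,2r)$. For $r\le R$, the operator norm of $\mathrm{Cov}(e_r)$ is thus at most $Cr^2r^{-5/2+2\eta}$. The square roots of these bounds are summable, which proves the claim on $Z$.

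The scales $r>R$ contribute at most $CR^{-5/4+\eta}\log N$ to the root mean square of $W$. It remains to bound the means.

The variable $e_r(x)$ is unchanged when a constant is added to $v$, and it is odd in $v$. Its mean therefore vanishes when $f$ is constant. If $B(x,2r)\subset\Omega$, it is also unchanged by the point reflection about $x$, so its mean vanishes when $f$ is affine.

Let $g$ be a scene for which the mean vanishes. The Cauchy–Schwarz inequality and the formula for the Hellinger distance between Gaussian laws give
$$|\mathbb E_fe_r(x)|\le\big(\mathbb E_fe_r(x)^2+\mathbb E_ge_r(x)^2\big)^{1/2}\min\big(2,\|f-g\|_{\ell^2(B(x,2r)\cap\Omega)}\big).$$

If $B(x,2r)\subset\Omega$, take for $g$ the affine Taylor polynomial of $f$ at $x$, or the constant $f(x)$ if $s=1$. The last norm is at most $Cr(r/N)^t=C(r/R)^{1+t}$. By Proposition 1, these pixels contribute at most $CR^{-5/4+\eta}$ after summing over $r\le R$.

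For the other pixels take $g\equiv f(x)$. The mean is at most $Cr^{-5/4+\eta}\min(1,r^2/N)\le CN^{-5/8+\eta}$. These pixels form a proportion $O(N^{-3/7})$ of $\Omega$, so their total contribution is $O(N^{-5/7})=O(R^{-5/4})$.

Finally, $R^{-5/2}=n^{-\min(\frac54\frac s{s+1},\frac57)}$, and $\eta$ is arbitrarily small. ∎

### 3.4 Optimality

**Theorem 3 (Information in the tree)** *Let $f_a(x)=ax_1/N$ with $a\in[A/2,A]$. For every $\epsilon>0$, the Fisher information about $a$ contained in $\mathcal L(f_a+\xi)$ is at most $Cn^{5/7+\epsilon}$.*

The proof is in Appendix B. By comparison, the gray levels carry an information of order $n$.

Take two slopes with $|a-a'|^2=n^{-5/7-2\epsilon}$. The Hellinger distance between the two laws of the tree tends to zero, while $\mathrm{Var}_\Omega(f_a-f_{a'})\sim|a-a'|^2/12$. These ramps belong to every $\mathcal C^s(A)$, so Le Cam's two-point bound gives $\mathcal R_{loc1}\ge cn^{-5/7-2\epsilon}$. Together with the unrestricted lower bound $cn^{-s/(s+1)}$, this completes item 1 of Theorem 1.

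## 4 Estimation using a DAG

Fix a symmetric neighborhood relation whose range is bounded independently of $N$. Let $O(v)$ be the list of the signs of $v(x)-v(y)$ over neighboring pixels. It determines the DAG of [1] and, for a suitable neighborhood, the census transform [17].

**Theorem 4 (Indistinguishability)** *Let $f_0$ be arbitrary, and assume that $f_1-f_0$ varies by at most $A/N$ between neighbors. There is $c>0$, depending only on $A$ and the range, such that for large $N$ and every set $E$,*
$$\mathbb P\big(O(f_0+\xi)\in E\big)+\mathbb P\big(O(f_1+\xi)\notin E\big)\ge c .$$
*Moreover, the two sequences of laws are mutually contiguous.*

Applied to $0$ and a ramp, this gives $\mathcal R_{loc2}\ge c$. The estimator $\hat f=0$ gives the reverse bound, and item 2 of Theorem 1 follows.

*Proof* Put $g=f_1-f_0$, $\varepsilon=A/N$, $v=f_0+\xi$ and $q=\lceil\log n\rceil$. Let $D$ bound the number of neighbors of a pixel, and let $\kappa=2e^3D$. Define
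$$T_x(v)=\min\Big\{g(x_j)+\kappa\varepsilon\sum_{i=1}^j|v(x_i)-v(x_{i-1})|\Big\},$$
where the minimum runs over the self-avoiding paths $x=x_0,\dots,x_j$ with $0\le j\le q$.

Call a path *flat* if $\kappa\sum_i|v(x_i)-v(x_{i-1})|\le j$. A minimizing path is flat, by comparison with the path of length $0$. The increments of $v$ along a self-avoiding path have a joint density bounded by $1$. The probability that a flat path of length $j$ starts from $x$ is thus at most $D^j(2j/\kappa)^j/j!\le e^{-2j}$. If $j_x\le q$ is the largest length of a flat path from $x$, then $\mathbb Ej_x^2\le C$. With probability at least $1-1/n$, all the $j_x$ are less than $q$.

On this event, we can prepend an edge to any minimizing path and erase the loop if one appears. This gives $|T_x-T_y|\le\kappa\varepsilon|v(x)-v(y)|$ for neighbors $x,y$. Since $\kappa\varepsilon<1$ for large $N$,
$$\mathbb P\big(O(v+T(v))\ne O(v)\big)\le1/n. \tag{2}$$

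Write $v+T(v)=f_1+\xi+w(\xi)$, with $w(\xi)=T(f_0+\xi)-g$. We have $|w_x|\le\varepsilon j_x$. Almost everywhere, $\nabla w_x$ has at most $2j_x$ nonzero entries, each bounded by $2\kappa\varepsilon$. For large $N$, the map $w$ is $\frac12$-Lipschitz for the sup norm, because $2\kappa\varepsilon q\to0$. Hence $\mathrm{Id}+w$ is a bi-Lipschitz bijection, and the eigenvalues of $Dw$ have modulus at most $\frac12$.

By a change of variables, the Kullback–Leibler divergence from the law of $v+T(v)$ to that of $f_1+\xi$ equals
$$\mathbb E\Big[\langle\xi,w\rangle+\tfrac12\|w\|_2^2-\log\det(\mathrm{Id}+Dw)\Big].$$
Gaussian integration by parts replaces $\langle\xi,w\rangle$ by $\mathrm{tr}\,Dw$. We have $|z-\log(1+z)|\le|z|^2$ for $|z|\le\frac12$, and the squared moduli of the eigenvalues sum to at most $\|Dw\|_F^2$. The divergence is therefore at most
$$\mathbb E\big[\tfrac12\|w\|_2^2+\|Dw\|_F^2\big]\le Cn\varepsilon^2=CA^2 .$$

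If two laws satisfy $\mathrm{KL}(Q\|P)\le C$, then $Q(E)+P(E^c)\ge e^{-C}/2$ and $Q(E)\le(C+\log2)/\log(1/P(E))$. We conclude using (2) and the symmetry between $f_0$ and $f_1$. ∎

## 5 Some consequences for the SNR

In this section the tree uses 6-connectivity, and the DAG uses 4 or 6 neighbors.

### 5.1 Divergence of the direct measures

The instability observed in [1] becomes total at high resolution: every scene ends up looking like a perfect match.

**Proposition 2** *Let $u_1=f_1+\xi$ and $u_0=f_0$, where $F_0,F_1\in\mathcal C^1(A)$ and $F_0\ne0$. Then $SNR_{loc1}(u_1,u_0)$ and $SNR_{loc2}(u_1,u_0)$ tend to $+\infty$ in probability.*

*Proof* Let $k=N^{1/2}$ and $B(x,k)\subset\Omega$. At level $f_1(x)$, each pixel of this box is above the threshold with probability $\frac12+O(N^{-1/2})$. We apply (P2) of Appendix A in $c\log N$ disjoint annuli. With probability at least $1-CN^{-c}$, the pixel $x$ is surrounded inside the box by a line of $\mathcal L(u_1)$ with a bright interior, and by one with a dark interior.

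Among the bright interiors of diameter at most $2k$, the maximal ones are disjoint. On each of them, put the value of $\max(f_0,0)$ at one of its pixels. Do the same with $\min(f_0,0)$ on the maximal dark interiors, and add the two images. The result belongs to $\mathcal U_{loc1}(u_1)$ and is bounded by $A$. It is within $Ck/N$ of $f_0$ at every pixel covered twice. Hence $\mathbb E\Delta_{loc2}\le\mathbb E\Delta_{loc1}=o(n)$. ∎

### 5.2 A consistent invariant measure

Fix a working resolution $b\ge2$. Let $\bar u$ be the $b\times b$ image of the block means of $u$, and define $\bar F$ in the same way.

**Corollary 1** *Let $u_i=f_i+\xi_i$ for $i=0,1$, with independent noises and $F_i\in\mathcal C^1(A)$. Assume that $\bar F_0\neq0$ and that the values of $\bar F_1$ are distinct. For each of the three models,*
$$SNR_\bullet\big(\overline{\widetilde u_1},\bar u_0\big)\longrightarrow SNR_\bullet(\bar F_1,\bar F_0)\quad\text{in probability.}$$
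*The left side depends on $u_1$ only through $\mathcal L(u_1)$. No function of $u_0$ and $O(u_1)$ has this limit for all such pairs.*

*Proof* By Theorem 2, $\overline{\widetilde u_1}$ and $\bar F_1$ have the same ranks, hence the same cones, with probability tending to one. Also $\bar u_0\to\bar F_0$. For the last claim, choose $F_0$ with distinct block means. The limit is infinite for $F_1=F_0$ and finite for $F_1=-F_0$. Such a function would thus give a consistent test, randomized by $u_0$, which contradicts Theorem 4. ∎

## A Proof of the multiscale estimate

### A.1 Percolation estimates

At level $\lambda$, call a pixel *open* if $v\ge\lambda$ and *closed* otherwise. We extend $f$ to $\mathbb Z^2$ with the same bounds, and $\xi$ by independent variables. This gives a site percolation on the triangular lattice with parameters $p_z=1-\Phi(\lambda-f(z))$, where $\Phi$ is the Gaussian distribution function and $\phi=\Phi'$.

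We use the following results of Kesten [18] and Smirnov and Werner [19], in the inhomogeneous form proved by Nolin [20, Sections 3–7]. There is a characteristic length $L(\delta)=\delta^{-4/3+o(1)}$, as $\delta\to0$, with these properties.

**(P1)** If $p_z\le\frac12-\delta$ on $B(x,k)$, an open path joins $x$ to distance $k$ with probability at most $Ce^{-ck/L(\delta)}$. The same holds with the colors exchanged.

In (P2)–(P4), we assume that $|p_z-\frac12|\le\delta$ in the region considered, and that this region has size at most $L(\delta)$.

**(P2)** A rectangle of bounded aspect ratio has a crossing of a given color with probability at least $c$. An annulus of fixed shape has a circuit of a given color with probability at least $c$.

**(P3)** An open and a closed arm cross $B(x,k)\setminus B(x,j)$ with probability comparable to $\pi_2(k)/\pi_2(j)$. Here $\pi_2(k)=k^{-1/4+o(1)}$ is the critical two-arm probability.

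**(P4)** With probability at least $c\pi_2(k)$, an open and a closed arm start from neighbors of $x$, leave $B(x,k)$ through prescribed opposite sides, and continue along prescribed disjoint corridors. The corridors consist of a bounded number of rectangles with sides comparable to $k$. This is the arm separation theorem [20, Section 4], with its gluing construction.

### A.2 The lines alive at one level

Fix $\eta<1/100$, $r$, $x$ and $\lambda$. Set
$$m=\min(r,\ell),\qquad\delta=m^{-3/4+\eta},\qquad\rho=\lceil m^{1-3\eta}\rceil .$$
Note that $r\le m^{7/4}$, and that $f$ varies by $o(\delta)$ over distances $O(m)$. Also $L(\delta)=m^{1-4\eta/3+o(1)}$. For large $m$, (P2)–(P4) therefore apply in $B(z,8\rho)$ whenever $|\lambda-f(z)|\le2\delta$.

An event is *negligible* if its probability is at most $C_Km^{-K}$ for every $K$, uniformly in $N,r,x,\lambda$ and $f$. A union of polynomially many such events is negligible.

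Let $\mathcal A(\lambda)$ be the set of lines alive at $\lambda$ such that $r\le d(\Gamma)<2r$ and $\chi_\Gamma(x)\ne0$. Let $h=\phi/(1-\Phi)$ be the Gaussian hazard rate, and set
$$\theta_\Gamma(\lambda)=\frac{\sqrt{2\pi}}{|\Gamma|}\sum_{z\in\partial^+\Gamma}h(\lambda-f(z)).$$

**Lemma 2** *Outside a negligible event, every $\Gamma\in\mathcal A(\lambda)$ satisfies:*

- *(a) $|\lambda-f|\le\delta$ on $\partial\Gamma$;*
- *(b) $|\Gamma|\ge rm^{3/4-5\eta}$;*
- *(c) $|\theta_\Gamma(\lambda)-1|\le C\delta^2+Cm^\eta|\Gamma|^{-1/2}$.*

*Moreover, outside a negligible event:*

- *(d) $\#\mathcal A(\lambda)\le J(\lambda)$, for a deterministic function with $\int J\le Crm^{-7/4+5\eta}$.*

*Proof* We may assume that $m$ is large.

*(a)* Suppose that $z\in\partial\Gamma$ and $\lambda-f(z)>\delta$. Then $\lambda-f\ge\delta/2$ on $B(z,m)$. The set $\partial^+\Gamma$ contains an open path from within distance $1$ of $z$ to distance $m/3$. This is negligible by (P1). The other sign is symmetric.

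*(b)* Up to exchanging the coordinates, $\Gamma$ contains an arc that crosses a vertical strip of width $r-2$. There are $O(r^2)$ choices for its first edge. Fix one, and assume that the open pixels lie above the arc; the other case is symmetric.

Explore the interface of $\mathbb Z^2$ from this edge, and stop if it returns to the initial column. At each time, the revealed pixels are the endpoints of the edges already crossed. For $1\le i\le\lfloor(r-2)/(8\rho)\rfloor-1$, stage $i$ runs from the first visit of the column at distance $8i\rho$ to the first visit of the column at distance $8(i+1)\rho$. A stage *fails* if all of the following hold:

- it is completed;
- $|\lambda-f|\le\delta$ on its initial edge;
- it reveals fewer than $\rho^{7/4-\eta}$ new pixels.

We claim that, given the past, a stage avoids failure with probability at least $\rho^{-\eta}$. We may assume the second condition. Translate the current tip to $(0,\frac12)$. Resample the revealed pixels, which gives a configuration $\omega'$ whose conditional law is the original product measure.

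For $z\in Q=B((5\rho,0),\rho/4)$, let $G_z$ be the event that $\omega'$ contains the following two paths. They start from neighbors of $z$ and stay in $B(0,7\rho)$.

- An open path leaves $B(z,\rho)$ by the top. It goes left at heights in $[2\rho,3\rho]$, then down at abscissas in $[-2\rho,-\rho]$. It then goes right at heights in $[-3\rho,-2\rho]$, until it meets the column $x_1=0$.
- A closed path leaves $B(z,\rho)$ by the bottom. It goes left at heights in $[-5\rho,-4\rho]$, then up at abscissas in $[-4\rho,-3\rho]$. It then goes right at heights in $[4\rho,5\rho]$, until it meets the column $x_1=0$.

The corridors are disjoint, so $\mathbb P(G_z)\ge c\pi_2(\rho)$ by (P4).

Suppose that $G_z$ occurs. The explored arc splits the strip between the initial column and $x_1=0$ into an upper and a lower part. The open path enters this strip only above the tip, and it ends below the tip. It must therefore contain a revealed pixel. The first such pixel lies in the upper part, so it is open in the true configuration. Thus a neighbor of $z$ is joined to the upper side of the arc by a truly open path. Likewise, another neighbor is joined to the lower side by a truly closed path. The interface cannot cross these paths. If the stage is completed, the interface separates the two neighbors, and so it reveals $z$.

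Let $X=\sum_{z\in Q}\mathbb 1_{G_z}$. Then $\mathbb EX\ge\rho^{7/4-o(1)}$. If $|z-z'|=j$, the event $G_z\cap G_{z'}$ requires two arms in each of the disjoint regions $B(z,j/3)$, $B(z',j/3)$ and $B(z,\rho)\setminus B(z,2j)$. By (P3), its probability is at most $C\pi_2(j)\pi_2(\rho)$. Hence $\mathbb EX^2\le\rho^{7/2+o(1)}$, and the Paley–Zygmund inequality proves the claim.

The number of stages that do not fail therefore dominates a binomial variable of mean at least $cr\rho^{-1-\eta}\ge cm^{2\eta}$. Outside a negligible event, it is at least half of this mean. Along $\Gamma$, all the stages are completed and (a) holds. Hence $|\Gamma|\ge cr\rho^{3/4-2\eta}$, which gives (b).

*(c)* Explore the interface in $\Omega$ from a given edge, in a given direction. Let $z_1,z_2,\dots$ be the distinct pixels revealed. The color of $z_j$ is independent of the past, given its position. The variables
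$$\mathbb 1_{|\lambda-f(z_j)|\le1}\Big(\mathbb 1_{z_j\text{ open}}\,h(\lambda-f(z_j))-\phi(\lambda-f(z_j))\Big)$$
are therefore bounded martingale differences. By Azuma's inequality, outside a negligible event, the sum of the first $k$ of them is at most $m^\eta\sqrt k$ in absolute value. This holds simultaneously for all $k\le Cr^2$ and all starting edges in $B(x,2r)$.

Start from the first edge of $\Gamma$, or from any of its edges if it is a cycle. When $\Gamma$ has been traced, the revealed set is $\partial\Gamma$. We conclude using (a) and $\sqrt{2\pi}\,\phi(y)=1+O(y^2)$.

*(d)* Consider the row of $x$ inside $B(x,2r)$, together with the first column of $\Omega$ if $2r\ge N$. By the normalization of $\chi_\Gamma$, every line of $\mathcal A(\lambda)$ crosses this set. Cover it by $O(r/\rho)$ boxes $B(y,\rho)$. By (a), only the boxes with $|\lambda-f(y)|\le2\delta$ can be met.

A line that meets such a box crosses the annulus $B(y,4\rho)\setminus B(y,2\rho)$. Now $2k$ disjoint interfaces cut this annulus into $2k$ sectors, and at least $k$ of the sectors contain an open crossing. By (P2) and the BK inequality, this has probability at most $(1-c)^k$. We may thus take
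$$J(\lambda)=m^\eta\,\#\{y:|\lambda-f(y)|\le2\delta\},$$
whose integral is at most $Cm^\eta\delta r/\rho$. ∎

### A.3 Proof of Proposition 1

Treat $\lambda$ as time, with the filtration generated by the events $\{v(z)\le\mu\}$ for $\mu\le\lambda$. The processes
$$M_z(\lambda)=\mathbb 1_{v(z)\le\lambda}-\int_{-\infty}^\lambda\mathbb 1_{v(z)\ge\mu}\,h(\mu-f(z))\,d\mu$$
are orthogonal martingales, and the predictable variation of $M_z$ is the integral in this formula. Each $I_\Gamma$ is adapted and left-continuous, hence predictable.

A line of $\mathcal L(v)$ dies exactly once, when $\lambda$ passes the darkest pixel of $\partial^+\Gamma$. Almost surely, $\mathbb 1_{\Gamma\in\mathcal L(v)}=\sum_{z\in\partial^+\Gamma}I_\Gamma(v(z))$. It follows that $e_r(x)=Y_1+Y_2$, where
$$Y_1=\sum_z\int\sum_{\Gamma\in\mathcal A(\lambda),\ z\in\partial^+\Gamma}\frac{\sqrt{2\pi}\,\chi_\Gamma(x)}{|\Gamma|}\,dM_z(\lambda),\qquad Y_2=\int\sum_{\Gamma\in\mathcal A(\lambda)}\chi_\Gamma(x)\big(\theta_\Gamma(\lambda)-1\big)\,d\lambda .$$
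At a given level, a pixel borders at most six alive lines. The martingale isometry and Minkowski's inequality give
$$\mathbb EY_1^2\le C\int\mathbb E\sum_{\Gamma\in\mathcal A(\lambda)}\frac{\theta_\Gamma}{|\Gamma|}\,d\lambda,\qquad\|Y_2\|_{L^2}\le\int\Big\|\sum_{\Gamma\in\mathcal A(\lambda)}|\theta_\Gamma-1|\Big\|_{L^2}d\lambda .$$

We always have $\#\mathcal A(\lambda)\le Cr^2$ and $\theta_\Gamma\le C(1+|\lambda|)$. Moreover, $\mathbb P(\mathcal A(\lambda)\ne\emptyset)\le Cr^2e^{-\lambda^2/4}$. The negligible events of Lemma 2 thus contribute less than any negative power of $m$ to both integrals. Outside these events, the lemma gives
$$\mathbb EY_1^2\le C\,\frac{rm^{-7/4+5\eta}}{rm^{3/4-5\eta}}=Cm^{-5/2+10\eta},$$
$$\|Y_2\|_{L^2}\le Crm^{-7/4+5\eta}\big(m^{-3/2+2\eta}+r^{-1/2}m^{-3/8+4\eta}\big)\le Cm^{-5/4+9\eta}.$$
The last step uses $r\le m^{7/4}$. Since $\eta$ is arbitrarily small, the proposition follows. ∎

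## B Proof of the information bound

We prove Theorem 3. Write $f=f_a$, and call a line *long* if $d(\Gamma)\ge\ell$ and *short* otherwise. Let $S$ be the number of long lines in $\mathcal L(v)$. Consider the grain filter
$$\tau(v)=v-\sum_{\Gamma\text{ short}}\gamma_\Gamma(v)\chi_\Gamma ,$$
which is a Lipschitz map of $v$.

*An integration by parts.* Let $v_0$ have distinct values, and let $\mathcal K=\{u:\mathcal L(u)=\mathcal L(v_0)\}$. By Lemma 1, $\mathcal K$ consists of the images $c+\sum_{\Gamma\in\mathcal L(v_0)}g_\Gamma\chi_\Gamma$ with all $g_\Gamma>0$, and the coefficients are unique. Since $\mathcal K$ contains a neighborhood of $v_0$, the constant $1$ and these $\chi_\Gamma$ form a basis. Finitely many such cones cover almost every image.

On $\mathcal K$, the map $\tau$ is the linear projection $P$ that keeps the constant and the long lines. It has rank $1+S$, and $e^{tP}\mathcal K=\mathcal K$ for all $t$. Changing variables by $e^{tP}$ in the Gaussian integral over $\mathcal K$, and differentiating at $t=0$, we get
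$$\mathbb E\big[(\langle\tau,\xi\rangle-\mathrm{div}\,\tau)\mathbb 1_{v\in\mathcal K}\big]=0 .$$
Therefore
$$a\,\partial_a\mathbb P(v\in\mathcal K)=\mathbb E[\langle f,\xi\rangle\mathbb 1_{v\in\mathcal K}]=-\mathbb E[Y\mathbb 1_{v\in\mathcal K}],\qquad Y=\langle\tau-f,\xi\rangle-\mathrm{div}\,\tau .$$

A Lipschitz vector field $w$ satisfies $\mathbb E(\langle w,\xi\rangle-\mathrm{div}\,w)^2=\mathbb E\|w\|_2^2+\mathbb E\,\mathrm{tr}\big((Dw)^2\big)$ [21, Section 1.3]. By Jensen's inequality, the Fisher information $\mathcal I(a)$ thus satisfies
$$a^2\mathcal I(a)\le\mathbb EY^2=\mathbb E\|\tau-f\|_2^2+1+\mathbb ES. \tag{3}$$

*A good event.* Let $\delta=\ell^{-3/4+\eta}$. Let $\mathcal G$ be the event that $\Omega$ contains no path of diameter at least $\ell/3$ along which $\xi\ge\delta/2$, and none along which $\xi\le-\delta/2$. By (P1), $\mathbb P(\mathcal G^c)$ decays faster than any power of $N$. We always have $S\le n$ and $|\tau|\le Cn\max|v|$, so $\mathcal G^c$ contributes $o(1)$ to (3).

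The scene varies by $o(\delta)$ over distances $O(\ell)$. As in Lemma 2(a), the following holds on $\mathcal G$, at all levels simultaneously:
$$\Gamma\text{ long and alive at }\lambda\quad\Longrightarrow\quad|\lambda-f|\le\delta\text{ on }\partial\Gamma. \tag{4}$$

*The error of the filter.* We work on $\mathcal G$. Let
$$w_\lambda=\mathbb 1_{v\ge\lambda}-\sum_{\Gamma\text{ short}}I_\Gamma(\lambda)\chi_\Gamma,\qquad\text{so that}\qquad\tau=\int(w_\lambda-\mathbb 1_{\lambda\le0})\,d\lambda .$$
The image $w_\lambda$ changes value only across long alive lines.

Suppose that $\lambda>f(x)+2\delta$, and take a square of side $\lceil2\ell\rceil$ in $\Omega$ that contains $x$. By (4), $w_\lambda$ is constant on this square. The square has no open vertical crossing, so it has a closed horizontal one. This path crosses no alive line, and it fits in the bounding box of no short line. Hence $w_\lambda=0$ along it, and $w_\lambda(x)=0$. Symmetrically, $w_\lambda(x)=1$ if $\lambda<f(x)-2\delta$.

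At every level, $w_\lambda$ takes only the values $0$ and $1$. If no long line is alive, it is constant, and the previous paragraph applies to some pixel because $a\ge A/2$. Otherwise, $w_\lambda(x)=w_\lambda(z)$ for a pixel $z\in\partial\Gamma$ of some long alive line $\Gamma$. The set $\partial\Gamma$ lies on one side of each short alive line and does not fit in its bounding box. Hence $w_\lambda(z)=\mathbb 1_{v(z)\ge\lambda}$.

It follows that $|\tau-f|\le2\delta$ on $\mathcal G$, and $\mathbb E\|\tau-f\|_2^2\le Cn\delta^2\le Cn^{4/7+\eta}$.

*The number of long lines.* Charge each long line to the darkest pixel $z$ of $\partial^+\Gamma$. The line is alive at level $v(z)$, so a pixel is charged at most six times. On $\mathcal G$, a charged pixel satisfies $|\xi(z)|\le\delta$ by (4). In addition, at level $v(z)$, an open and a closed arm cross $B(z,\rho)\setminus B(z,1)$, where $\rho=\lceil\ell^{1-3\eta}\rceil$.

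Given a value of $\xi(z)$ in $[-\delta,\delta]$, the other pixels of this box are independent, with parameters $\frac12+O(\delta)$. By (P3),
$$\mathbb ES\le Cn\delta\,\pi_2(\rho)+o(1)\le Cn\,\ell^{-1+3\eta}\le Cn^{5/7+\eta}.$$
Inserting the last two estimates in (3) proves the theorem. ∎

## C Proof of the global rate

Only the upper bound in item 3 of Theorem 1 remains to be proved. Let $\psi(y)=\Phi(y/\sqrt2)-\frac12$, and set
$$U(x)=\frac1{2n}\sum_y\mathrm{sign}\big(v(x)-v(y)\big),\qquad\Psi(g)(x)=\frac1n\sum_y\psi\big(g(x)-g(y)\big).$$
The image $U$ depends only on the ranks, and $\mathbb EU=\Psi(f)$.

Changing $v(z)$ modifies $\langle\alpha,U\rangle$ by at most $|\alpha(z)|+\|\alpha\|_1/n$. The Efron–Stein inequality then gives $\mathrm{Cov}(U)\preceq2\,\mathrm{Id}$. The image $\Psi(f)$ is the composition of $f$ with a function whose derivatives are bounded uniformly in $N$, so it samples an element of $\mathcal C^s(C)$. With the projection $\Pi$ of Section 3.2, we obtain
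$$\frac1n\mathbb E\|\Pi U-\Psi(f)\|_2^2\le Cn^{-s/(s+1)}.$$

Since $\psi$ is odd and $\psi'\ge c$ on $[-2A,2A]$, symmetrizing the double sum gives
$$\langle\Psi(g)-\Psi(f),g-f\rangle\ge cn\,\mathrm{Var}_\Omega(g-f)\qquad\text{whenever }|g|\le A.$$
The images $\Psi(g)$ have zero mean, so $\mathrm{Var}_\Omega(g-f)\le Cn^{-1}\|\Psi(g)-\Psi(f)\|_2^2$. A minimizer $\hat f$ of $\|\Pi U-\Psi(g)\|_2$ over $|g|\le A$ satisfies $\|\Psi(\hat f)-\Psi(f)\|_2\le2\|\Pi U-\Psi(f)\|_2$. It therefore has the required risk. ∎
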